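# Selfish Cops with a Deadline: Subgame Perfect Pursuit on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of "Selfish Cops and Active Robber" (SCAR), every cop is a separate player and the captor takes the largest share of a discounted reward. We ask how many selfish cops are needed to do the work of $c$ cooperating cops *in the same number of rounds*. Throughout, strategies are deterministic and non-capturing cops receive a positive share. Suppose that $c$ cooperating cops, starting from one vertex, can capture the robber within $t$ rounds. We prove that $c\,2^{t-1}$ or more selfish cops, starting from that vertex, capture within $t$ rounds in *every* subgame perfect equilibrium. For $c\ge2$ and $t\ge6$ this is optimal up to a factor of $32$. Indeed, on a suitable graph of cop number $c$, as many as $c\,2^{t-6}$ selfish cops can delay capture arbitrarily long at equilibrium, for suitable payoff parameters. For $c=1$ no extra cops are needed. Consequently, the number of selfish cops which keeps all subgame perfect capture times bounded, independently of the parameters, is finite for every graph but is not bounded by any function of the cop number.

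## 1 Introduction

In this paper we study how long selfish cops take to catch a robber. The setting is SCAR, the multi-player version of the cops and robbers (CR) game [11] due to Konstantinidis and Kehagias [9]. All cops gain from an early capture, but each would rather be the captor.

It is proved in [9] that $c(G)$ selfish cops, where $c(G)$ is the cop number, always have *some* capturing Nash equilibrium (NE). On the other hand, if $c(G)\ge2$, any number of cops have a non-capturing NE from a suitable initial state. Subgame perfect equilibria (SPE) are proposed there as a possible remedy.

When non-capturing cops receive a positive share, subgame perfection does force $c(G)$ cops to capture (Theorem 3.1). It does not force them to hurry. Hence our question: *if $c$ cooperating cops can capture within $t$ rounds, how many selfish cops must we hire to be sure of the same?*

Call this number $f(c,t)$. It refers to deterministic SPE, positive shares and a common starting vertex (Definition 2.1). It is not obvious that it is finite, since every new cop is also a new rival. We prove that $f(1,t)=1$, while

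$$c\,2^{t-6}<f(c,t)\le c\,2^{t-1}\qquad(c\ge2,\ t\ge6).$$

In short, every round of coordination costs a factor of two. A cop can be kept from hastening the capture by the prospect of being the captor later. Only one cop can hold this prospect at a time, but it can be reassigned after every deviation. In this way an equilibrium can stop about half of the pursuers in each round, and no more.

Earlier work on selfish cops [6, 7, 9, 10] concentrates on the existence, positionality and capturing properties of equilibria. An example in [9] shows that a cop may profit by postponing capture. The capture time of *cooperating* cops, and its dependence on their number, are studied in [3, 4, 8]. We know of no earlier bound on $f(c,t)$ for $c\ge2$.

Several of our tools come from elsewhere. The halving argument is akin to Spencer's tenure game [12]. We build equilibria by the self-generation method of Abreu, Pearce and Stacchetti [1]. Our robber dodges as in the argument of Aigner and Fromme [2], and cyclic layers are used to force a direction of movement in [8].

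Section 2 fixes the notation, and Section 3 gives general facts about SPE. The upper bound is proved in Section 4 and the lower bound in Section 5. In Section 6 we apply both to a new variant of the cop number. Section 7 lists open questions.

## 2 Preliminaries

### 2.1 States and Rules

The game $\Gamma_N(G|s_0,\gamma,\varepsilon)$ is played on a finite simple connected graph $G$ by cops $C_1,\dots,C_K$ and a robber $R$, where $N=K+1$. In each *turn* one player stays in place or moves to a neighbor, in the cyclic order $C_1,\dots,C_K,R$. One such cycle is a *round*.

A *state* lists all positions and the player to move. The set of states is $S$ and the initial state is $s_0$. The *capture time* $T_C$ is the number of turns until $R$ shares a vertex with a cop. When $C_1$ moves first, capture *within $t$ rounds* means $T_C<tN$.

We write $T_N(G|s)$ for the optimal capture time from $s$ when the cops cooperate. It is finite for all $s$ iff $K\ge c(G)$.

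### 2.2 Payoffs

For $K=1$ the game is the zero-sum CR game. For $K\ge2$ we always assume

$$0<\gamma<1,\qquad 0<\varepsilon\le 1/K,$$

and we put $\alpha=1-\varepsilon$ and $\beta=\varepsilon/(K-1)$. The robber receives $-\gamma^{T_C}$. A sole captor receives $\alpha\gamma^{T_C}$ and every other cop receives $\beta\gamma^{T_C}$. About joint captures we only need that, under the rule of [9], each cop's payoff lies between these two amounts. Without capture all payoffs are zero.

The *patience*

$$D=\frac{\log(\alpha/\beta)}{\log(1/\gamma)}$$

satisfies $\alpha\gamma^D=\beta$. It is the longest delay a cop accepts in order to become the captor. For fixed $\alpha>\beta$, it tends to infinity as $\gamma\to1$.

### 2.3 Equilibria

As in [9], all strategies are deterministic. An SPE is a profile which is a NE after every history. We use two standard facts about discounted perfect information games with finitely many actions and bounded turn payoffs [5]. A deterministic SPE exists, and a profile is an SPE iff no player gains by changing a single move after any history.

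In an SPE the robber never moves onto a cop, since staying is better. A cop adjacent to $R$ captures at his turn. Hence the capture time identifies the captor, as is noted for optimal CR play in [10].

**Definition 2.1.** We denote by $f(c,t)$ the least $K_0\ge1$ with the following property. Suppose that, on some graph, $c$ cooperating cops starting on $x$ can capture a robber starting on $y$ within $t$ rounds. Then, for all $K\ge K_0$ and all $\gamma,\varepsilon$, every SPE with $K$ cops starting on $x$ and $R$ starting on $y$ captures within $t$ rounds. In both games $C_1$ moves first.

## 3 Subgame Perfect Equilibria of SCAR

In this section $K\ge\max(2,c(G))$.

### 3.1 Every SPE is Capturing

**Theorem 3.1.** *Every SPE starting from $s$ has $T_C\le(1+D)\,T_N(G|s)$.*

**Proof.** We use induction on $n=T_N(G|s)$, the case $n=0$ being trivial. If $R$ moves, all successors have value at most $n-1$, so $T_C\le1+(n-1)(1+D)$. If a cop moves, he can reach a state of value $n-1$ and thus obtain at least

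$$\beta\gamma^{1+(n-1)(1+D)}=\alpha\gamma^{n(1+D)}.$$

His equilibrium payoff is at most $\alpha\gamma^{T_C}$, and the bound follows. ∎

### 3.2 Promises

A *promise* of *length* $T$ is a pair $(s,T)$ of one of two kinds. Either $s$ is a capture state and $T=0$, or $s$ is a non-capture state and the $T$-th turn from $s$ belongs to a cop, the *owner*. We read it as "capture occurs after $T$ turns". Let $\mathcal E$ be the set of promises realized by some SPE. By Theorem 3.1, every state has a promise in $\mathcal E$.

Let $\mathcal C$ be a set of promises and $s$ a non-capture state. Attach a promise $(s',T(s'))\in\mathcal C$ to each successor $s'$ of $s$. Let $s^*$ be a best successor for the player to move, assuming that these promises are kept. We then say that $\mathcal C$ *supports* $(s,1+T(s^*))$.

**Lemma 3.2.** *The set $\mathcal E$ supports each of its promises of positive length. Every set $\mathcal C$ with this property is contained in $\mathcal E$. In particular, $\mathcal E$ contains every promise it supports.*

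**Proof.** For the first claim, attach to each successor the continuation of the given SPE.

For the second, let the players keep track of a current promise in $\mathcal C$. The mover is told to go to $s^*$. After any move, the promise attached to the new state becomes current. Along prescribed moves the length drops by one per turn, so promises are kept. No single deviation is profitable, so the profile is an SPE.

The last claim follows by adding the supported promise to $\mathcal E$. ∎

### 3.3 Existence of a Fast SPE

**Theorem 3.3.** *From every state, some SPE has $T_C<|S|^2$.*

**Proof.** Let $m(s)=\min\{T:(s,T)\in\mathcal E\}$. The function $m$ takes at most $|S|$ values, one of which is $0$. It suffices to show that consecutive values $\mu<T$ satisfy $T<\mu+|S|$.

Suppose not, and take an SPE play $s_0,\dots,s_T$ with $m(s_0)=T$. Then $s_i=s_j$ for some $i<j\le|S|$, and $\delta=j-i$ is a multiple of $N$. We show that $(s_u,T-\delta-u)\in\mathcal E$ for $u=i,i-1,\dots,0$.

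For $u=i$ this is the promise $(s_j,T-j)$. For $u<i$, attach to $s_{u+1}$ the promise just obtained.

1. If a cop moves at $s_u$, attach to his other moves their original continuations. The move to $s_{u+1}$ now gives an earlier capture by the same captor, so it is still best.
2. If $R$ moves at $s_u$, every successor $s'$ has $m(s')\le T-u-1<T$. Hence $m(s')\le\mu\le T-j\le T-\delta-u-1$. Attach $(s',m(s'))$ to each $s'\ne s_{u+1}$. Again the move to $s_{u+1}$ is best.

Thus $m(s_0)\le T-\delta$, a contradiction. ∎

## 4 Exponentially Many Cops Suffice

A *plan* for a cop is a rule which determines his walk from the robber's earlier moves alone.

**Lemma 4.1.** *Let $K\ge2$ and let $C_1$ move first. Let $Z_1,\dots,Z_c$ be sets of $2^{t-1}$ cops each, with all of $Z_j$ preceding all of $Z_{j+1}$ in the order of play. Suppose these cops have plans such that any $c$ of them, one from each $Z_j$, capture within $t$ rounds by following their plans, whatever $R$ does. Then every SPE captures within $t$ rounds.*

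**Proof.** Fix an SPE $\sigma$ and put $T_0=tN-1$. For a history $h$ of at most $T_0$ turns, consider the play consisting of $h$ followed by $\sigma$. Call $h$ *late* if this play has $T_C>T_0$. Call a cop *poor* at $h$ if this play pays him less than $\beta\gamma^{T_0}$. The following hold.

1. A history is late iff some cop is poor. In that case all cops except at most one, the eventual captor, are poor.
2. A move prescribed by $\sigma$ does not change the set of poor cops.
3. A cop who is poor at his turn is still poor after *any* move he makes, by subgame perfection.

Suppose the initial history is late. We extend it through $t-1$ rounds, letting only poor cops deviate from $\sigma$, so that it remains late. After round $k$ we will have retained $2^{t-1-k}$ cops of each $Z_j$, all of whom have followed their plans so far. Initially all of $Z_j$ is retained.

In round $k\le t-1$, split the retained cops of each $Z_j$ into consecutive pairs. These pairs span disjoint intervals of the order of play. Treat a pair $C_i,C_{i'}$ with $i<i'$ as follows.

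- If $C_i$ is poor at his turn, he follows his plan and is retained.
- Otherwise everybody follows $\sigma$ until the turn of $C_{i'}$. Then $C_i$ is still not poor, so $C_{i'}$ is poor. He follows his plan and is retained.

All other moves, including the robber's, follow $\sigma$.

After $t-1$ rounds the history is late, so $R$ is still free. One cop from each $Z_j$ has followed his plan throughout, so one of these cops is adjacent to $R$. Hence $\sigma$ captures in round $t$, contradicting lateness. ∎

**Theorem 4.2.** *For all $c,t\ge1$ we have $f(c,t)\le c\,2^{t-1}$. Moreover $f(1,t)=1$.*

**Proof.** Let $c\ge2$. A winning strategy of $c$ cooperating cops gives each of them a plan. Give the $j$-th plan to the $j$-th block of $2^{t-1}$ selfish cops and apply Lemma 4.1.

For $c=1$ we argue as in [9, Theorem 4.4]. The case $K=1$ is CR. If $K\ge2$ and the initial history is late, some cop is poor. But he obtains at least $\beta\gamma^{T_0}$ by using the one-cop strategy, a contradiction. ∎

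## 5 Exponentially Many Cops Are Necessary

**Theorem 5.1.** *For all $c\ge2$ and $t\ge6$ there is a graph $G$ with $c(G)=c$, and vertices $x,y$, such that the following hold when $C_1$ moves first.*

1. *Starting on $x$, $c$ cooperating cops can capture a robber starting on $y$ within $t$ rounds. From arbitrary positions they can capture within $2t+3$ rounds.*
2. *For every $K$ with $c\le K\le c\,2^{t-6}$ there is a $D_0$ such that, whenever $D\ge D_0$, the game with $K$ cops on $x$ and $R$ on $y$ has an SPE with $T_C>D-1$.*

*In particular, $f(c,t)>c\,2^{t-6}$.*

By Theorem 3.1, a delay of order $D$ is the largest possible for fixed $G$ and $K$.

In our graph the robber runs around a circuit. To trap him, $c$ cops must accompany him in $c$ different lanes without missing a step. The equilibrium breaks up every premature attempt by promising the capture to the next cop who is due to advance.

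### 5.1 The Graph

Put $M=c\,2^{t-6}$, $\ell=t-2$ and $P=t+1$. Choose a prime $q\ge c(2M+1)$. Split $\mathbb F_q$ into *classes* $1,\dots,c$, each with more than $2M$ elements. Let $H$ be the digraph on $\mathbb Z_P\times\mathbb F_q^2$ with arcs

$$(k,\xi,\eta)\to(k+1,\xi+z,\eta+z^2),\qquad z\in\mathbb F_q.$$

The class of this arc is the class of $z$. The first coordinate of a vertex is its *layer*.

**Lemma 5.2.** *Let $Y$ be a set of at most $M$ vertices of $H$, and let $v\notin Y$. Every class contains an arc $v\to v'$ such that $v'$ is neither in $Y$ nor joined to $Y$ by an arc in either direction.*

**Proof.** Let $v$ lie in layer $k$. It suffices to show that each $p\in Y$ excludes at most two values of $z$. Let $(\delta_1,\delta_2)$ be the last two coordinates of $p-v$.

- If $p$ is in layer $k$, an excluded $z$ satisfies $z^2-(z-\delta_1)^2=\delta_2$. This has at most one solution, since $(\delta_1,\delta_2)\ne(0,0)$.
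- If $p$ is in layer $k+1$, only $z=\delta_1$ can be excluded.
- If $p$ is in layer $k+2$, an excluded $z$ satisfies $z^2+(\delta_1-z)^2=\delta_2$, which has at most two solutions.

Other layers exclude nothing. ∎

To form $G$, replace each vertex $v$ of $H$ by a clique $F_v$, its *fiber*. Every fiber contains vertices $\mathsf r_v,\mathsf e_v,\mathsf a_v$. In layers $1,\dots,\ell$ it also contains $\mathsf b^1_v,\dots,\mathsf b^{c-1}_v$. In layers $\ell+1$ and $\ell+2$ it also contains $\mathsf d_v$. Add one vertex $o$ adjacent to every $\mathsf e_v$. For each arc $v\to v'$, with $v$ in layer $k$, add the following edges.

| Layer of $v$ | Edges between $F_v$ and $F_{v'}$ |
|---|---|
| every $k$ | all of $F_v$ to $\mathsf e_{v'}$; $\ \mathsf r_v$ to $\mathsf r_{v'}$ and $\mathsf a_{v'}$; $\ \mathsf a_v$ to $\mathsf a_{v'}$ |
| $k=0$ | $\mathsf e_v$ to $\mathsf a_{v'}$ and to every $\mathsf b^j_{v'}$ |
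| $1\le k<\ell$ | $\mathsf b^j_v$ to $\mathsf b^j_{v'}$ for each $j$ |
| $k=\ell$ | $\mathsf r_v$ to $\mathsf d_{v'}$; $\ \mathsf b^j_v$ to $\mathsf r_{v'}$ if the arc has class $j<c$; $\ \mathsf a_v$ to $\mathsf r_{v'}$ if it has class $c$ |
| $k=\ell+1$ | $\mathsf a_v$ and $\mathsf d_v$ to $\mathsf d_{v'}$ |

Informally, $\mathsf r$ is the robber's road and $\mathsf d$ is a dead end. The lanes $\mathsf a$ and $\mathsf b^j$ form the trap, and $\mathsf e$ is an escort lane.

A robber's move is *fatal* if it ends on or next to a cop. A move from $F_v$ to $F_{v'}$ with $v\to v'$ is *forward*. The following facts can be read off the table.

- **(G1)** If $R$ is in $F_v$ and a cop is on $\mathsf e_v$, every non-fatal move is forward. If $v$ is in layer $0$, it ends on an $\mathsf r$-vertex.
- **(G2)** Let $R$ be on $\mathsf r_v$ and a cop on $\mathsf a_v$. If $v$ is in one of the layers $1,\dots,\ell$, or another cop is on $\mathsf e_v$, every non-fatal move is forward and ends on an $\mathsf r$- or $\mathsf d$-vertex.
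- **(G3)** If $R$ is on $\mathsf d_v$ in layer $\ell+1$ and a cop is on $\mathsf a_v$, every move is fatal.

From now on there are at most $M$ cops. Suppose $R$ is to move from $F_v$. Call $v'$ *clear* if it is as in Lemma 5.2, where $Y$ consists of the vertices other than $v$ whose fibers contain cops.

Consider a state in which $R$ is to move from $\mathsf r_v$. It is *armed* if $v$ is in one of the layers $1,\dots,\ell$ and all of $\mathsf a_v,\mathsf b_v^1,\dots,\mathsf b_v^{c-1}$ are occupied. Otherwise it is *calm*. A *safe step* is a non-fatal move to $\mathsf r_{v'}$ with $v'$ clear. Lemma 5.2 and the table give two more facts.

- **(G4)** A safe step exists unless the state is armed and in layer $\ell$.
- **(G5)** After a safe step into one of the layers $2,\dots,\ell$, a cop can next move to $\mathsf a_{v'}$ only from $\mathsf a_v$, and to $\mathsf b^j_{v'}$ only from $\mathsf b^j_v$.

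### 5.2 Cooperating Cops

Fix an arc $v_0\to v_1$ with $v_0$ in layer $0$, and let $x=\mathsf e_{v_0}$ and $y=\mathsf r_{v_1}$.

**Proof of Theorem 5.1, part 1.** In rounds $1,\dots,\ell$ the $c$ cops occupy the $\mathsf a$-vertex and all $\mathsf b$-vertices of the robber's fiber. By (G2), $R$ must keep moving forward on $\mathsf r$-vertices until layer $\ell$. There all forward $\mathsf r$-vertices are guarded, so he must move to a $\mathsf d$-vertex. The cop in lane $\mathsf a$ follows him. By (G3), capture occurs by round $\ell+2=t$.

From arbitrary positions, the cops reach $o$ in two rounds and the $\mathsf e$-vertex of the robber's fiber in the third. They then follow $R$ along $\mathsf e$-vertices. By (G1), after at most $P-1=t$ more rounds either he has made a fatal move or the position is of the kind just treated.

Finally, fewer than $c$ cops never arm a state, so by (G4) a robber in a calm state evades them forever. Hence $c(G)=c$. ∎

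### 5.3 Stalling Histories

Fix $K$ with $c\le K\le M$. A cop *retreats* if he moves from $F_v\setminus\{\mathsf e_v\}$ to $\mathsf e_v$, moves from $\mathsf e_v$ to $o$, or stays on $o$. A *rest state* is a calm state with $R$ in layer $0$ and all cops on $o$.

A *stalling history* is a finite history which starts in a calm state and obeys the rules below. Its turns are numbered $1,2,\dots$, turn $1$ being the robber's. It carries a variable $\theta$, the *appointment*, which is the number of some cop's turn. A cop is a *runner* if his latest move in the history ended on a $\mathsf b$-vertex of the fiber then containing $R$.

- **(S1)** Initially $\theta$ is any of $2,\dots,N$.
- **(S2)** In a rest state $R$ stays in place. Otherwise he makes a safe step.
- **(S3)** Cops move arbitrarily, with one exception. A runner moving at turn $\theta$ may not move to a $\mathsf b$-vertex of the robber's fiber.
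- **(S4)** After a cop's move at turn $u$, the appointment may be *renewed*, and it must be renewed unless the move was a retreat. Renewal sets $\theta$ to the first turn after $u$ of a current runner other than the mover. If there is no such runner, it sets $\theta$ to the last cop's turn before $u+N$.

No cop can capture in a stalling history, since $R$ makes no fatal move.

**Lemma 5.3.** *A renewal at turn $u$ gives $u<\theta<u+N$, so turn $\theta$ is not the mover's. A renewal never decreases $\theta$.*

**Proof.** The first claim is immediate, as $K\ge2$. Every renewal gives $\theta\ge N$, which settles the first renewal.

Let consecutive renewals at turns $u<u'$ give $\theta$ and $\theta'$. If the second finds no other runner, then $\theta'\ge u+N>\theta$. Otherwise $\theta'$ is a runner's turn. If $\theta'<\theta$, that runner last moved at turn $\theta'-N<u$. He was therefore a runner, other than the mover, at turn $u$. This contradicts the choice of $\theta$. ∎

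**Lemma 5.4.** *No stalling history reaches an armed state in layer $\ell$. Hence $R$ can always obey (S2).*

**Proof.** Suppose one does. By (G5), an armed state in layer $k\ge2$ is preceded, $N$ turns earlier, by an armed state in layer $k-1$. The history starts in a calm state, so it contains all the cops' moves of $\ell$ consecutive rounds with $R$ in layers $1,\dots,\ell$. Number these rounds by layer.

Let $B_k$ be the set of cops who move to a $\mathsf b$-vertex of the robber's fiber in round $k$. By (G5),

$$B_1\supseteq B_2\supseteq\dots\supseteq B_\ell,\qquad |B_\ell|\ge c-1.$$

Let $k\ge2$, let $C_j\in B_k$, and let $C_{j'}$ be the next member of $B_{k-1}$ to move in round $k$, if there is one. The move of $C_j$ is not a retreat, so it sets $\theta$ to the turn of $C_{j'}$. Any renewal between the two turns does the same. By (S3), $C_{j'}\notin B_k$.

Thus $B_k$ contains no two consecutive members of $B_{k-1}$, and so

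$$|B_k|\le\left\lceil K/2^{k-1}\right\rceil\le\left\lceil c\,2^{\ell-3-k}\right\rceil .$$

For $c\ge3$ this gives $|B_\ell|\le\lceil c/8\rceil<c-1$, a contradiction.

For $c=2$ it gives $B_{\ell-2}=B_{\ell-1}=B_\ell=\{C_j\}$ for some $j$. Between his turns in rounds $\ell-1$ and $\ell$, the cop $C_j$ is the only runner. By (G5), some other cop moves along lane $\mathsf a$ in both rounds, and one of those moves falls between these two turns. That move sets $\theta$ to the turn of $C_j$ in round $\ell$, as does any later renewal before that turn. Hence $C_j\notin B_\ell$, again a contradiction. ∎

### 5.4 The Promises

Put

$$J=|S|^2,\qquad \Lambda=(JP+t)N,\qquad D_0=\Lambda+(P+4)N.$$

Assume $D\ge D_0$ and let $L=N\lfloor D/N\rfloor$, so that $D_0\le L\le D$.

Consider an armed state in layer $k$, with $R$ on $\mathsf r_v$. Let $C_i$ be the cop of least index on $\mathsf a_v$. The *due turn* of the state is the $(t-k)$-th coming turn of $C_i$.

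A *finale* for cop $C_w$ starts in a rest state and runs as follows.

1. The robber stays, and all cops move to the $\mathsf e$-vertex of his fiber.
2. The following is repeated $JP$ times. The robber makes a safe step, $C_w$ moves to the $\mathsf a$-vertex of the robber's fiber, and the other cops move to its $\mathsf e$-vertex.
3. The robber makes a safe step into layer $1$. Then $C_w$ moves to the $\mathsf a$-vertex, and the other cops move to $\mathsf b$-vertices, occupying all of them.

A finale ends in an armed state. Its due turn belongs to $C_w$ and comes $\Lambda+1+w$ turns after the start. Let $\mathcal F$ consist of the promises of capture at that turn, made at all non-final states of all finales.

To a stalling history of $u$ turns, with last state $s$ and appointment $\theta$, assign the promise

$$(s,\ \theta+L-u).$$

Its owner is the cop who moves at turn $\theta$. We cut off a stalling history as soon as it reaches a rest state with a promise of length at most $\Lambda+N$. Let $\mathcal P$ be the set of promises assigned up to and including the cut-off.

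At the start, and after every renewal, the length exceeds $L\ge\Lambda+(P+4)N$. If no further renewal occurs, all cops retreat. A rest state is then reached within $(P+3)N$ turns, and it recurs every $N$ turns. Hence all promises in $\mathcal P$ have length greater than $\Lambda$. At a cut-off the length is exactly $\Lambda+1+w$, where $C_w$ is the owner, so that promise belongs to $\mathcal F$.

Let $\mathcal C$ be the smallest set which contains $\mathcal E\cup\mathcal F\cup\mathcal P$ and every promise it supports. We will show that $\mathcal C=\mathcal E$. Stalling histories with no turns give the following fact.

> $(*)$ For every calm state and every cop, $\mathcal C$ contains a promise at that state, owned by that cop, of length greater than $tN$.

The next two lemmas provide the punishment for a cop who violates (S3).

**Lemma 5.5.** *Let $R$ be about to move from $\mathsf r_v$ in layer $\ell$. Suppose $\mathsf a_v$ is occupied, and let $C_i$ be the cop of least index there. If $R$ moves to $\mathsf d_{v'}$, every SPE of the resulting state captures by the second coming turn of $C_i$. If $v'$ is clear, it captures exactly then.*

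**Proof.** The first claim is obvious for a fatal move, so assume the move is not fatal.

Suppose that $\mathsf a_{v'}$ is occupied after the cops' next moves, and let $C_j$ be the cop of least index there. By (G3), $R$ is caught by the next turn of $C_j$. He can survive until then by moving to $\mathsf d_{v''}$ with $v''$ clear, since only cops on $\mathsf a_{v'}$ are adjacent to that vertex. So in an SPE he is caught by $C_j$ at that turn.

Now consider the first coming turn of $C_i$. Either an earlier cop is already on $\mathsf a_{v'}$, or $C_i$ can move there and be the captor at his second turn. In both cases an SPE captures no later than that turn.

If $v'$ is clear, the move to $\mathsf d_{v'}$ is not fatal, and only cops on $\mathsf a_v$ can reach $\mathsf a_{v'}$. So $R$ can survive until the second turn of $C_i$, by moving on to $\mathsf d_{v''}$ with $v''$ clear. ∎

**Lemma 5.6.** *Let $1\le k\le\ell$.*

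1. *At every armed state in layer $k$, the promise of capture at the due turn belongs to $\mathcal C$.*
2. *Let $R$ be on $\mathsf r_v$ in layer $k$, not captured, and suppose that $C_j$ has just ended his move on a vertex other than $\mathsf a_v$. Then the state has a promise in $\mathcal C$ not owned by $C_j$.*

**Proof.** We first deduce part 2 from part 1 for the same $k$. Consider all ways for the cops after $C_j$ to complete their moves in this round. Each ends in a capture by one of them, in an armed state, or in a calm state. Attach to armed states the promises of part 1, and to calm states promises from $(*)$ not owned by $C_j$.

None of these outcomes is a capture by $C_j$. Since $\mathcal C$ contains what it supports, backward induction gives a promise in $\mathcal C$ at the given state, with one of these outcomes.

We prove part 1 by downward induction on $k$. Let $R$ be on $\mathsf r_v$ and let $\Delta$ be the due turn. Fatal moves lead to promises in $\mathcal E$ of capture before $\Delta$. If $k=\ell$, all other moves go to $\mathsf d$-vertices, and Lemma 5.5 gives the claim.

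Let $k<\ell$. By (G2), a non-fatal move goes forward to some $\mathsf r_{v'}$. Form a *team* from the cop of least index on $\mathsf a_v$ and one cop on each $\mathsf b$-vertex of $F_v$. A member *advances* if he moves to the corresponding vertex of $F_{v'}$.

Consider the states, up to the robber's next turn, in which every member who has moved has advanced. We claim that each has a promise in $\mathcal C$ of capture by turn $\Delta$. After the last cop's move the state is armed, with due turn no later than $\Delta$, so the claim holds by induction. We now work backwards through the round.

- If a non-member is to move, all his moves lead to such promises.
- If a member is to move, advancing leads to such a promise. Any other move ends off $\mathsf a_{v'}$, so part 2 for layer $k+1$ gives a promise which he does not own. He can weakly prefer that promise only if its capture is no later.

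This proves the claim.

Finally, suppose the robber's move is a safe step, which exists by (G4). By (G5) and $(*)$, all promises attached at the end of the cops' moves, including those used for part 2, have capture no earlier than $\Delta$. So the promise obtained for this move has capture exactly at $\Delta$. The move is therefore best for $R$, and $\mathcal C$ supports the required promise. ∎

### 5.5 Existence of a Slow SPE

**Proof of Theorem 5.1, part 2.** We show that $\mathcal C$ supports each of its promises of positive length. By Lemma 3.2 and the definition of $\mathcal C$, only promises $(s,T)$ in $\mathcal P\cup\mathcal F$ need checking. Those at a cut-off are treated as members of $\mathcal F$.

1. *The promise is in $\mathcal P$ and $R$ moves.* By Lemma 5.4 he can obey (S2), which leads to a promise in $\mathcal P$ of length $T-1\ge\Lambda\ge|S|^2$. To his other moves attach the shorter promises of Theorem 3.3.

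2. *The promise is in $\mathcal P$ and a cop moves.* Retreating without renewal preserves the promised capture turn. Any other move allowed by (S3) causes a renewal. By Lemma 5.3, the new promise is not owned by the mover and its capture is no earlier, so he does not gain.

   A move forbidden by (S3) is possible only at turn $\theta$. Then the mover is the owner and $T=L+1$. Attach to that move a promise from part 2 of Lemma 5.6. It pays him at most $\beta\gamma$, and $\beta\gamma\le\alpha\gamma^{L+1}$ because $L\le D$.

3. *The promise is in $\mathcal F$ and $R$ moves.* Any move conforming to the finale preserves the promised capture turn. At his first two turns in the finale, $T>|S|^2$, and Theorem 3.3 handles all other moves.

   At later turns all cops are on $\mathsf a_v$ and $\mathsf e_v$, and both vertices are occupied. By (G2), a move which is not a safe step is fatal or goes to a $\mathsf d$-vertex. In either case (by Lemma 5.5 in the second) it leads to a promise in $\mathcal E$ of length at most $2N<T-1$.

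4. *The promise is in $\mathcal F$ and a cop moves.* Conforming preserves the promised capture turn. For the last move of the finale, this uses part 1 of Lemma 5.6. Conforming pays at least $\beta\gamma^T$, where $T\le\Lambda+N\le L$.

   Suppose he makes another move. Start a new history at the calm state from which $R$ last moved, and renew after every cop's move. This is a stalling history, because nobody is a runner before his first move in it. It gives a promise in $\mathcal P$ of length greater than $L$ which the deviator does not own. So he does not gain.

By Lemma 3.2, $\mathcal C=\mathcal E$.

Now take the calm state with all cops on $x=\mathsf e_{v_0}$ and $R$ on $\mathsf r_{v_0}$, and choose $\theta=N$. The move to $y$ is a safe step, and it produces the initial state of the theorem. The assigned promise has length $N+L-1>D-1$, and it is realized by an SPE. ∎

**Remark 5.7.** In this SPE the cops share a total reward below $\beta/(\alpha\gamma)$, where $\beta/\alpha\le(K-1)^{-2}$. By cooperating they would share at least $\gamma^{tN}$, which tends to $1$ as $\gamma\to1$.

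## 6 Prompt Cop Number

The selfish cop number of [9] asks for one capturing NE, and it equals $c(G)$. By Theorem 3.1, asking that every SPE be capturing (with $\varepsilon>0$) gives $c(G)$ again. Asking for bounded delay gives a different parameter.

**Definition 6.1.** The *prompt cop number* $c_p(G)$ is the least $K_0\ge1$ such that, for each $K\ge K_0$, the capture times of all SPE of $\Gamma_{K+1}(G|s_0,\gamma,\varepsilon)$ have a finite bound independent of $s_0$, $\gamma$ and $\varepsilon>0$.

**Theorem 6.2.**

1. *We have $c_p(G)=1$ iff $c(G)=1$.*
2. *Let $G$ have diameter $d$. Suppose that $c(G)$ cooperating cops, suitably placed, can capture within $t\ge1$ rounds wherever $R$ starts. Then*
$$c(G)\le c_p(G)\le c(G)\,2^{d+t-1}.$$
3. *For every $c\ge2$, the prompt cop number is unbounded on graphs of cop number $c$ and diameter at most $4$.*

**Proof.** With fewer than $c(G)$ cops, $R$ escapes from some state in every SPE. Hence $c(G)\le c_p(G)$. If $c(G)=1$, the one-cop argument of Theorem 4.2 applies from every state. This proves part 1.

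For part 2 we may assume that $c(G)\ge2$ and, passing to a subgame, that $C_1$ moves first. Each cop in the $j$-th block of $2^{d+t-1}$ cops gets the following plan. He spends $d$ rounds reaching the starting vertex of the $j$-th cooperating cop, and then imitates that cop. By Lemma 4.1, every SPE captures within $d+t$ rounds.

For part 3, the graphs of Theorem 5.1 have $c_p(G)>c\,2^{t-6}$, and all their vertices are within distance $2$ of $o$. ∎

## 7 Conclusion

With deterministic strategies and positive shares, enough selfish cops meet every deadline that a cooperating team can meet. For $c\ge2$, the worst-case number required is of order $c\,2^t$. The following questions remain open.

1. *Exact values.* Our bounds on $f(c,t)$ differ by a factor of $32$. What is the true value?
2. *Small and special graphs.* For $c=2$, the graphs of Section 5 can be chosen with $n=O(t4^t)$ vertices, which gives $c_p(G)=\Omega(\sqrt{n/\log n})$. Can $c_p(G)$ be exponential in $n$? Is it bounded on planar graphs?
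3. *The best equilibrium.* Theorem 5.1 concerns the slowest SPE. How many cops ensure that *some* SPE meets the deadline?
4. *Randomization.* Lemma 4.1 uses the fact that at most one cop expects to be the captor. Does any bound on $f(c,t)$ survive when equilibria may be randomized?
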